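# A Nearly Exponential Turnpike Theorem for Almost Every Perturbation of a Finite Concave–Convex Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H(x,p)$ be finite on $R^n\times R^n$, concave in $x$ and convex in $p$, and let $H_\theta=H-\delta\,x\cdot p-u\cdot p-w\cdot x$, where $\delta$ is a rate of depreciation. No differentiability, strict concavity–convexity or controllability is assumed. We show that, for Lebesgue-almost every $\theta=(\delta,u,w)$, a minimax saddle point of $H_\theta$, if there is one, has global stable and unstable manifolds of dimension $n$. Trajectories with bounded endpoints approach it at the rate $\exp(-t/\log^\alpha t)$ for every $\alpha>2$. The estimate with $\alpha=1$, and hence the exponential estimate, can fail on a set of parameters of positive measure. For a small discount rate $\rho$, bounded $\delta$, and parameters outside a set of small measure, trajectories confined to a given ball end within $\exp(-c/\rho)$ of any rest point in that ball.

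## 1. Introduction

Let $H:R^n\times R^n\to R$ be concave in its first argument and convex in its second. It is the Hamiltonian of the lower semicontinuous, proper convex Lagrangian

$$L(x,v)=\sup\{p\cdot v-H(x,p)\mid p\in R^n\}. \tag{1}$$

Since $L$ may take the value $+\infty$, linear dynamics and convex constraints on controls are allowed. The finiteness of $H$, assumed throughout, excludes hard constraints on the state alone. For $\theta=(\delta,u,w)\in R\times R^n\times R^n$, put

$$H_\theta(x,p)=H(x,p)-\delta\,x\cdot p-u\cdot p-w\cdot x,\qquad L_\theta(x,v)=L(x,v+\delta x+u)+w\cdot x. \tag{2}$$

We study the locally absolutely continuous solutions $z=(x,p)$ of

$$(-\dot p(t),\dot x(t))\in\partial H_\theta(x(t),p(t))\qquad\text{a.e.} \tag{3}$$

Their first components are optimal arcs for $L_\theta$, and the rest points of (3) are the minimax saddle points of $H_\theta$. In a growth model, $x$ lists the stocks per worker and $p$ their prices. The number $\delta$ is the combined rate of depreciation and population growth, $u$ is an exogenous drain on the stocks, and $w$ is a cost of holding them.

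Rockafellar (Ref. 1) proved that, if the Hamiltonian is strictly concave–convex near a saddle point, the trajectories entering and leaving that point locally fill two $n$-dimensional manifolds. The hypothesis cannot simply be dropped: for his example $H=x_2p_1-x_1p_2$, all trajectories are rotations. It also gives no rate. For $H=(p^2-x^4)/2$, one entering trajectory is $x=1/(t+1)$, $p=-x^2$, and flatter Hamiltonians give slower ones. Strictness is moreover absent from models with linear technologies or bang-bang controls. One would therefore like to know how much follows from convexity alone.

Later work treats convergence and rate under separate hypotheses. Leizarowitz (Ref. 3) identified rotations as the obstruction to convergence for convex differential inclusions, and Mammadov (Ref. 4) divided the strictness assumption between the technology and the utility. Zaslavski (Ref. 5) proved qualitative turnpike theorems for integrands that are generic in the sense of Baire category. Exponential estimates have been derived from smooth data with a nondegenerate linearization (Ref. 6), from linear-quadratic structure (Refs. 7–8), and from strong convexity (Refs. 9–10); see Ref. 11 for a survey. We know of no earlier rate that applies to arbitrary convex data.

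We prove that one rate serves for every finite concave–convex $H$, once a null set of the $2n+1$ parameters in (2) is discarded. This notion of a typical economy goes back to Debreu (Ref. 12). The rate is

$$r_\alpha(t)=\exp\big(-t/\log^\alpha(t+2)\big),\qquad t\ge0. \tag{4}$$

Given a saddle point $\bar z=(\bar x,\bar p)$ of $H_\theta$, let $K_+$ and $K_-$ be the sets of values at $t=0$ of the solutions of (3) that are bounded on $[0,+\infty)$ and on $(-\infty,0]$, respectively. Much as in Ref. 1, let

$$f_+(a)=\inf\int_0^{+\infty}\big[L_\theta(\bar x+x,\dot x)-L_\theta(\bar x,0)-\bar p\cdot\dot x\big]\,dt, \tag{5}$$

where the infimum is over bounded arcs with $x(0)=a$. Define $f_-$ in the same way on $(-\infty,0]$. Both functions are convex and nonnegative.

**Theorem 1.1.** Let $H$ be finite and concave–convex. For almost every $\theta\in R^{2n+1}$, the function $H_\theta$ has at most one saddle point $\bar z$. If it has one, the following statements hold for all $\alpha>2$ and $R>0$, with a constant $C$ depending on $H,\theta,\alpha,R$.

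(a) Every solution of (3) on an interval $[0,T]$ with $|z(0)|\le R$ and $|z(T)|\le R$ satisfies

$$|z(t)-\bar z|\le C\,[r_\alpha(t)+r_\alpha(T-t)],\qquad 0\le t\le T. \tag{6}$$

(b) Every bounded solution on $[0,+\infty)$ with $|z(0)|\le R$ satisfies $|z(t)-\bar z|\le Cr_\alpha(t)$, and $x-\bar x$ attains the infimum defining $f_+(x(0)-\bar x)$. The analogous statement holds on $(-\infty,0]$.

(c) One has $K_+\cap K_-=\{\bar z\}$ and

$$K_\pm=\bar z+\{(a,b)\mid \mp b\in\partial f_\pm(a)\}. \tag{7}$$

The mapping $(x,p)\to x\mp p$ is a bi-Lipschitz homeomorphism of $K_\pm$ onto $R^n$.

Convex functions are twice differentiable almost everywhere, so one might expect the typical rate to be exactly exponential. This is false.

**Theorem 1.2.** There are a finite concave–convex $H$ on $R^6\times R^6$ and a set of parameters $\theta$ of positive measure with the following property. The function $H_\theta$ has a saddle point $\bar z$, and for some $R$ there are no constants $c,C>0$ such that

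$$|z(t)-\bar z|\le C\exp\big(-ct/\log(t+2)\big),\qquad t\ge0, \tag{8}$$

holds for all bounded solutions of (3) on $[0,+\infty)$ with $|z(0)|\le R$.

The range $1<\alpha\le2$ remains undecided. Note also that Theorem 1.1 makes no assertion about a value of $\theta$ prescribed in advance.

The method applies as well when utility is discounted at a rate $\rho\ge0$. The system is then

$$(-\dot p(t)+\rho p(t),\dot x(t))\in\partial H_\theta(x(t),p(t))\qquad\text{a.e.} \tag{9}$$

Rockafellar (Ref. 9) and Cass and Shell (Ref. 13) obtained convergence when the curvature of the Hamiltonian is large compared with $\rho$. McKenzie (Ref. 14), in discrete time and under uniform concavity, obtained convergence to a neighborhood that shrinks with $\rho$. We obtain an exponentially small neighborhood, for most parameters, without any curvature.

**Theorem 1.3.** Let $H$ be finite and concave–convex, and let $R,\epsilon>0$. There exist $c,\rho_1>0$ such that, for each $\rho\in(0,\rho_1]$, the following holds for all $\theta$ with $|\delta|\le R$ outside a set of measure at most $\epsilon$, which may depend on $\rho$. If $\bar z$ is a rest point of (9) with $|\bar z|\le R$, and $z$ solves (9) on $[0,+\infty)$ with $\sup|z|\le R$, then

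$$\limsup_{t\to+\infty}|z(t)-\bar z|\le e^{-c/\rho}. \tag{10}$$

The central step is Theorem 4.1. At each level of the quantity $-(x-\bar x)\cdot(p-\bar p)$, the values of $\delta$ for which it can take longer than $\tau$ to halve are confined to $n$ intervals of length $O(1/\tau)$. The reason is that $n+1$ separated values would produce $n+1$ linearly independent vectors in $R^n$. The statement resembles Wegner's bound on resonances in disordered systems (Ref. 15), although there is no linear operator here.

Sections 2 and 3 prepare for Theorem 4.1. Theorems 1.1 and 1.3 are proved in Section 5, and Theorem 1.2 in Section 6.

## 2. Regular Points of a Convex Lagrangian

The multifunction $\partial H$ is locally bounded, with closed graph and convex values (Ref. 2, §35). Uniformly bounded solutions with bounded parameters are therefore uniformly Lipschitz. If the parameters converge, a subsequence converges locally uniformly to a solution of the limiting system (Ref. 16, Chapter 1). We refer to this fact as *compactness*.

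By Ref. 2, Theorem 37.5, system (9) is equivalent to

$$(\dot p-(\delta+\rho)p-w,\;p)\in\partial L(x,\;\dot x+\delta x+u).$$

We use Minty's parametrization of the graph of $\partial L$ (Ref. 17; Ref. 2, Theorem 31.5). The Moreau envelopes of $L$ and its conjugate $L^*$ are

$$\Psi(s)=\min_y\{L(y)+\tfrac12|s-y|^2\},\qquad \tilde\Psi(s)=\tfrac12|s|^2-\Psi(s),\qquad s\in R^{2n}.$$

Both are convex with 1-Lipschitz gradients. As $s$ varies, the pair

$$\bar y=(\bar x,\bar v)=\nabla\tilde\Psi(s),\qquad \bar\eta=(\bar a,\bar p)=\nabla\Psi(s)$$

runs through the graph of $\partial L$. Thus the rest points of (9) are the points $(\bar x,\bar p)$ belonging to those $s$ for which

$$\theta=\Pi_\rho(s,\delta):=\big(\delta,\;\bar v-\delta\bar x,\;-\bar a-(\delta+\rho)\bar p\big). \tag{11}$$

The mapping $\Pi_\rho$ of $R^{2n+1}$ into itself is locally Lipschitz, so it carries null sets to null sets.

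For a given $s$, let $L_0(y)=L(\bar y+y)-L(\bar y)-\bar\eta\cdot y$ and $M_0=L_0^*$. These functions are nonnegative and vanish at $0$. After $(\bar x,\bar p)$ is translated to the origin, system (9) with $\theta=\Pi_\rho(s,\delta)$ becomes

$$\eta(t)\in\partial L_0(y(t)),\qquad y=(x,\dot x+\delta x),\qquad \eta=(\dot p-(\delta+\rho)p,\;p). \tag{12}$$

Write $\Psi_s(s')=\Psi(s')-\Psi(s)-\nabla\Psi(s)\cdot(s'-s)$. Taking $\bar y+y$ as a trial point in the definition of $\Psi(s+y)$, and arguing likewise for $L^*$, we get

$$L_0(y)\ge\Psi_s(s+y),\qquad M_0(\eta)\ge\tilde\Psi_s(s+\eta). \tag{13}$$

Taylor's formula says little in directions close to the kernel of the Hessian. The next result supplies what is needed there. Its proof adapts the covering of convex bodies by caps (Ref. 18) and the affine normalization of sections (Ref. 19). Put

$$\omega_k=(k+1)^2\,2^{-k/2},\qquad k=0,1,\dots.$$

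**Proposition 2.1.** Let $\Psi$ be a convex function on $R^d$ with 1-Lipschitz gradient. For almost every $s$, the derivative $B$ of $\nabla\Psi$ at $s$ exists, and there is a $C$ such that, for all $k$,

$$|y|\le1\ \text{ and }\ \Psi_s(s+y)\le2^{-k}\quad\Longrightarrow\quad y\cdot By\le C\omega_k^2. \tag{14}$$

**Proof.** Fix a closed ball $U$ and $h>0$. For $s\in U$, let $S_s(h)=\{s'\in U\mid\Psi_s(s')\le h\}$. This set contains all points of $U$ within $\sqrt h$ of $s$, so its volume is bounded below. By John's theorem, there are a point $c_s$ and a centered ellipsoid $E_s$ with

$$c_s+E_s\subset S_s(h)\subset c_s+dE_s.$$

Call $c_s+\frac12E_s$ the core of $s$. Choose a maximal set $Q\subset U$ of points with disjoint cores. It is finite.

The core of any $s\in U$ meets the core of some $r\in Q$, say at $o$. The affine function $\Psi_s-\Psi_r$ is at most $h$ on $o+\frac12E_s$ and at least $-h$ at $o$. Its linear part is therefore at most $4h$ in absolute value on $E_s$. Since $S_s(h)\subset o+(d+\frac12)E_s$, we obtain

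$$S_s(h)\subset W_r:=S_r(Nh),\qquad N=4d+4.$$

By convexity, $W_r-r\subset N(S_r(h)-r)$. The volume of $W_r$ is thus at most $(2dN)^d$ times that of the core of $r$, and

$$\sum_{r\in Q}\operatorname{vol}W_r\le C_d\operatorname{vol}U. \tag{15}$$

Fix $r$, and choose affine coordinates in which $W_r$ lies between the balls of radii $1$ and $d$ about $0$. The convex function $g=\Psi_r/(Nh)$ takes values in $[0,1]$ on $W_r$. Hence $|\nabla g|\le1/\sigma$ on $(1-\sigma)W_r$ for $0<\sigma<1$. Integration along coordinate lines bounds the integral of $\operatorname{tr}\nabla^2g$ over that set by $C_d/\sigma$. For $\Lambda>1$, the proportion of $W_r$ on which the trace exceeds $\Lambda$ is then at most $C_d(\sigma+1/(\sigma\Lambda))$, and we take $\sigma=\Lambda^{-1/2}$. At a point $s\in W_r$ where the trace is at most $\Lambda$, we have, in the original coordinates, $y\cdot By\le4d^2N\Lambda h$ whenever $s+y\in W_r$.

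By (15), the last inequality holds whenever $s+y\in S_s(h)$, except for $s$ in a set of volume at most $C_d\Lambda^{-1/2}\operatorname{vol}U$. Take $h=2^{-k}$ and $\Lambda=(k+1)^4$. The Borel–Cantelli lemma gives (14) for almost every $s\in U$ at distance at least $1$ from the boundary. Since $U$ is arbitrary, the proposition follows.

Return to the envelopes, and put $\tilde B=I-B$. We call $s$ *regular* if the conclusion of Proposition 2.1 holds at $s$ for both $\Psi$ and $\tilde\Psi$, and if the matrices of

$$\xi\to B(\xi,\lambda\xi),\qquad \xi\to\tilde B(\lambda\xi,\xi)$$

have $n\times n$ minors $q(\lambda)$ and $\tilde q(\lambda)$, respectively, that are not identically zero. We fix such minors. The real parts of the roots of $q(\lambda)$ and $\tilde q(-\lambda)$ are the *exceptional* values of $\delta$. There are at most $2n$ of them.

**Proposition 2.2.** For each $\rho$, the points $\Pi_\rho(s,\delta)$ with $s$ not regular form a null set.

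**Proof.** By Proposition 2.1, we need only consider points $s$ where $B$ exists and the condition on minors fails. For any $\delta$, there is then a nonzero vector $\sigma=(\xi,\delta\xi)$ with $B\sigma=0$, or a nonzero vector $\sigma=(-(\delta+\rho)\xi,\xi)$ with $\tilde B\sigma=0$. The derivative of $(\bar y,\bar\eta)$ in the direction $\sigma$ is $(\tilde B\sigma,B\sigma)$, which equals $(\sigma,0)$ or $(0,\sigma)$. In both cases, the derivative of (11) in that direction vanishes. The Jacobian of $\Pi_\rho$ is thus zero at $(s,\delta)$, and the area formula (Ref. 20, §3.3) finishes the proof.

Until the end of Section 4, fix a regular $s$, a number $R\ge1$, and a compact interval $\Delta$ without exceptional values. Choose $\kappa,\rho_0\in(0,1]$ so that all roots of $q(\lambda+\delta)$ and $\tilde q(\lambda-\delta-\rho)$ satisfy $|\operatorname{Re}\lambda|\ge2\kappa$ when $\delta\in\Delta$ and $0\le\rho\le\rho_0$. Only such $\delta$ and $\rho$ are considered. Constants $C$ are independent of them unless the contrary is stated.

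**Proposition 2.3.** For arguments in any fixed bounded set, and for all $k$,

$$|By|\le C\omega_k\big(1+2^kL_0(y)\big),\qquad |\tilde B\eta|\le C\omega_k\big(1+2^kM_0(\eta)\big), \tag{16}$$

$$|\xi|\le C\big(L_0(\xi,\nu+\delta\xi)^{1/2}+|\nu|\big),\qquad |\xi|\le C\big(M_0(\nu-(\delta+\rho)\xi,\xi)^{1/2}+|\nu|\big). \tag{17}$$

In particular, $L_0(y)=0$ implies $By=0$, and $M_0(\eta)=0$ implies $\tilde B\eta=0$.

**Proof.** We treat $L_0$; the argument for $M_0$ is the same. Note that $L_0(\lambda y)\le\lambda L_0(y)$ for $0<\lambda\le1$, and that $|By|^2\le y\cdot By$. If $|y|\le R'$, where $R'\ge1$, and $L_0(y)$ is finite, apply (13) and (14) to $\lambda y$ with $1/\lambda=R'(1+2^kL_0(y))$. This gives (16).

Next, (13) gives $y\cdot By\le2L_0(y)+o(|y|^2)$. Applying this to a small fixed multiple of $y$, we find that, for each $\epsilon>0$,

$$|By|\le C_\epsilon L_0(y)^{1/2}+\epsilon|y|\qquad\text{for }|y|\le R'.$$

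Since $q(\delta)\ne0$ on $\Delta$, we have $|\xi|\le C|B(\xi,\delta\xi)|\le C(|By|+|\nu|)$ for $y=(\xi,\nu+\delta\xi)$. A small choice of $\epsilon$ yields (17).

## 3. Estimates Along a Single Trajectory

An *$R$-solution* is a solution of (12) with $|z(t)|\le R$ throughout. For such solutions, $\dot z$, $y$ and $\eta$ are uniformly bounded. Define

$$\ell(t)=L_0(y)+M_0(\eta)=y\cdot\eta=\frac{d}{dt}(x\cdot p)-\rho\,x\cdot p,\qquad E(t)=-x(t)\cdot p(t). \tag{18}$$

Fix a smooth probability density $\varphi$ with support in $(0,1)$, and put $z^\epsilon(t)=\int z(t+\epsilon\sigma)\varphi(\sigma)\,d\sigma$ for $0<\epsilon\le1$. For a solution on $[0,T]$, where $1\le T\le+\infty$, put

$$\Theta(t)=e^{-\kappa t}+e^{-\kappa(T-t)}+\sup_{0\le t'\le T-1}e^{-\kappa|t-t'|}\int_{t'}^{t'+1}\big(|By|+|\tilde B\eta|\big).$$

**Proposition 3.1.** Every $R$-solution satisfies, for $0\le t\le T-1$,

$$|z^1(t)|\le C\Theta(t),\qquad |z(t)|\le C\Theta(t)^{1/(n+1)}. \tag{19}$$

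**Proof.** Cramer's rule gives a matrix polynomial $P$ of degree less than $n$ with $P(\lambda)B(\xi,\lambda\xi)=q(\lambda)\xi$. With $D=d/dt$, we therefore have

$$q(D+\delta)x=P(D+\delta)By \tag{20}$$

in the sense of distributions. It follows that $|q(D+\delta)x^\epsilon|\le C\epsilon^{-n}\Theta$. The derivatives of $x^\epsilon$ of order less than $n$ are bounded by $C\epsilon^{-n}$.

Suppose that $|\operatorname{Re}\lambda|\ge2\kappa$, $|X|\le A$ and $|(D-\lambda)X|\le A\Theta$. Integrate forward from $0$ if $\operatorname{Re}\lambda<0$, and backward from $T-1$ otherwise. Since $\Theta(t')\le e^{\kappa|t-t'|}\Theta(t)$, we get $|X|\le CA\Theta$. Removing the linear factors of $q(D+\delta)$ one at a time, we conclude that $|x^\epsilon|\le C\epsilon^{-n}\Theta$. The same holds for $p^\epsilon$.

The case $\epsilon=1$ is the first assertion. The second follows from $|z-z^\epsilon|\le C\epsilon$ on taking $\epsilon=\min\{1,\Theta(t)^{1/(n+1)}\}$.

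**Corollary 3.1.** For an $R$-solution on $[0,+\infty)$,

$$E(t)=\int_0^{+\infty}e^{-\rho\sigma}\ell(t+\sigma)\,d\sigma. \tag{21}$$

If $\rho=0$, then $z(t)\to0$ as $t\to+\infty$.

**Proof.** For $\rho>0$, integrate (18). For $\rho=0$, (18) shows that $\ell$ is integrable. As $k$ is arbitrary in (16), the integral of $|By|+|\tilde B\eta|$ over $[t,t+1]$ tends to $0$. Hence $\Theta(t)\to0$ and $z(t)\to0$, and (21) again follows from (18).

Put $h_k=R^22^{-k}$. Every $R$-solution has $E\le h_0$.

**Proposition 3.2.** Let $0=t_0<\dots<t_k$ with $t_{j+1}-t_j\ge1/\kappa$. Let $z$ be an $R$-solution on $[0,+\infty)$ with $E\le h_j$ on $[t_j,+\infty)$ for each $j\le k$. Then

$$|z^1(t)|\le C_1\omega_k,\qquad |z(t)|\le C_1\,2^{-k/(4n+4)}\qquad\text{for }t\ge t_k, \tag{22}$$

where $C_1$ does not depend on $k$, the $t_j$, or $z$.

**Proof.** If $t'\ge t_j$, then $\int_{t'}^{t'+1}\ell\le3h_j$ by (21). By (16), the corresponding integral in the definition of $\Theta$ is at most $C\omega_j\le C2^{(k-j)/2}\omega_k$. If also $t'<t_{j+1}\le t_k\le t$, its weight is at most $e^{-(k-j-1)}$. Finally, $e^{-\kappa t}\le e^{-k}\le\omega_k$ for $t\ge t_k$. Thus $\Theta(t)\le C\omega_k$, and (19) applies.

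For a given $\rho$, we call $\delta\in\Delta$ *$(k,\tau)$-slow* if some $R$-solution on $[0,+\infty)$ satisfies

$$\sup_tE(t)\le h_k,\qquad \sup_t|z^1(t)|\le C_1\omega_k,\qquad E(\tau)>h_k/2. \tag{23}$$

**Corollary 3.2.** Suppose that $\tau_j\ge1/\kappa$ and that $\delta$ is not $(j,\tau_j)$-slow, for each $j<k$. Then every $R$-solution on $[0,+\infty)$ satisfies (22) with $t_k=\tau_0+\dots+\tau_{k-1}$.

**Proof.** Suppose that the hypothesis of Proposition 3.2 holds up to the index $j<k$. For $t\ge t_j$, the translate $z(t+\cdot)$ satisfies the first two conditions of (23) at level $j$. It must violate the third, so $E(t+\tau_j)\le h_{j+1}$. The result follows by induction.

## 4. Counting the Slow Depreciation Rates

The following algebraic fact will be used to remove the rapidly decaying components of a sampled trajectory.

**Proposition 4.1.** Let $\xi_0,\dots,\xi_n\in R^n$ and $0<\epsilon<1$. There are an integer $r\in[0,n]$ and real numbers $c_0,\dots,c_r$, with $c_r=1$ and $|c_l|\le2^n\epsilon$ for $l<r$, such that the vectors

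$$X_a=\sum_{l=0}^rc_l\,\xi_{a+l},\qquad 0\le a\le n-r,$$

satisfy $X_0=\sum_{a=1}^{n-r}d_aX_a$ with $|d_a|\le(2/\epsilon)^n$.

**Proof.** Take a nontrivial relation $\sum\gamma_a\xi_a=0$. Up to a constant factor, the polynomial $\sum\gamma_a\zeta^a$ is the product of

$$\prod_{|\zeta'|<\epsilon}(\zeta-\zeta')=\sum_lc_l\zeta^l\qquad\text{and}\qquad\prod_{|\zeta'|\ge\epsilon}(1-\zeta/\zeta')=1-\sum_{a\ge1}d_a\zeta^a,$$

where $\zeta'$ runs through its roots. These coefficients have the stated properties.

**Theorem 4.1.** There is a constant $C_2$ such that, whenever $\tau\ge C_2\log(k+2)$ and $\rho\tau\le1$, the $(k,\tau)$-slow values in $\Delta$ can be covered by $n$ intervals of length $C_2/\tau$.

**Proof.** Write $h=h_k$. No constant below depends on $k$ or $\tau$. By (21), a solution with (23) satisfies

$$\int_t^{t+2\tau}\ell\le8h\quad(t\ge0),\qquad E(t)\ge h/6\quad(0\le t\le\tau). \tag{24}$$

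*Step 1: long averages are small.* Let $b_0\ge1$ be at least four times the constant in (17). Put $x^{(0)}=x^1$, and let $x^{(j)}(t)$ be the mean of $x^{(j-1)}$ over $[t,t+b_0]$. Then $x^{(j)}$ is an average of translates of $x$, with a density that is bounded by $\max\varphi$ and supported in $[0,1+jb_0]$. As long as $1+jb_0\le\tau/4$, Jensen's inequality and (24) give $L_0(x^{(j)},\dot x^{(j)}+\delta x^{(j)})\le Ch$. Also $|\dot x^{(j)}|\le2\sup|x^{(j-1)}|/b_0$. Hence, by (17),

$$\sup|x^{(j)}|\le C\sqrt h+\tfrac12\sup|x^{(j-1)}|.$$

Since $\sup|x^{(0)}|\le C_1(k+1)^2\sqrt h$, we reach $\sup|x^{(j)}|\le C\sqrt h$ at $j=\lceil2\log_2(k+1)\rceil$. This value of $j$ is permitted if $C_2$ is large.

The mean of $x^{(j)}$ over $[0,\tau]$ has the form $\hat x=\int x\psi\,dt$. Here $\psi$ is a probability density on $[0,2\tau]$ that does not depend on the solution, is at most $1/\tau$, and equals $1/\tau$ on $J=[\tau/4,\tau]$. We have

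$$\hat y:=\int y\psi\,dt=(\hat x,\nu+\delta\hat x),\qquad \nu=\big(x^{(j)}(\tau)-x^{(j)}(0)\big)/\tau,\qquad L_0(\hat y)\le8h/\tau.$$

Using (17) once more, and treating $\hat\eta=\int\eta\psi\,dt$ in the same way, we obtain

$$|\hat y|+|\hat\eta|\le C\sqrt{h/\tau}. \tag{25}$$

*Step 2: pairing different trajectories.* Suppose that $\delta_0<\dots<\delta_n$ are slow, with gaps at least $\Lambda/\tau$, where $\Lambda\ge2$. We shall reach a contradiction when $\Lambda$ is a sufficiently large constant. This suffices, since a maximal $\Lambda/\tau$-separated set of slow values then has at most $n$ points. The constants below are independent of $\Lambda$. Note that $1/\tau\le C/\Lambda$, because $\Delta$ is bounded.

Choose solutions $z_0,\dots,z_n$ as in (23), and put

$$G_{ij}(t,t')=x_i(t)\cdot p_j(t'),\qquad F_{ij}(t,t')=y_i(t)\cdot\eta_j(t').$$

By (12), along each line $\sigma\to(t+\sigma,t'+\sigma)$,

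$$\frac{d}{d\sigma}G_{ij}+(\delta_i-\delta_j-\rho)\,G_{ij}=F_{ij}. \tag{26}$$

The functions $L_0$ and $M_0$ are the same for all these solutions, so Fenchel's inequality gives

$$F_{ij}(t,t')\le\ell_i(t)+\ell_j(t'). \tag{27}$$

Let $\langle\cdot\rangle$ denote the average with density $\psi(t)\psi(t')$. By (24) and (27), the positive part of $F_{ij}$ has average at most $16h/\tau$. By (25), $\langle F_{ij}\rangle=\hat y_i\cdot\hat\eta_j$ is $O(h/\tau)$. Since $|F|=2F^+-F$, it follows that

$$\langle|F_{ij}|\rangle\le Ch/\tau. \tag{28}$$

For $i\le j$, put $g=\delta_j-\delta_i+\rho\ge0$. Integration of (26) gives

$$-G_{ij}(t,t')\le\int_0^{+\infty}e^{-g\sigma}\,[\ell_i(t+\sigma)+\ell_j(t'+\sigma)]\,d\sigma.$$

The term at infinity vanishes by boundedness if $g>0$, and by Corollary 3.1 if $g=0$. For $i=j$, the right side is at most $2h$. For $i<j$, its average is at most $16h/(g\tau)\le16h/\Lambda$. Also $\langle G_{ij}\rangle=O(h/\tau)$ by (25). As before, we deduce that

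$$\langle|G_{ii}|\rangle\le Ch,\qquad \langle|G_{ij}|\rangle\le Ch/\Lambda\quad(i<j). \tag{29}$$

For $i>j$, we have no such bound on $G_{ij}$. This is the reason for the remaining steps.

*Step 3: sampling.* Choose $b$ uniformly in $[\tau/(4n),\tau/(2n)]$ and $t_0,\dots,t_n$ uniformly in $[\tau/4,\tau/2]$, all independently. The times $t_{ia}=t_i+ab$, $0\le a\le n$, lie in $J$. Put

$$S_{ij}=\sum_{a,a'=0}^n|G_{ij}(t_{ia},t_{ja'})|\qquad(i\le j),$$

$$S_{ij}=\sum_{a,a'=0}^{n-1}\int_0^be^{-g_{ij}(b-\sigma)}\,|F_{ij}(t_{ia}+\sigma,t_{ja'}+\sigma)|\,d\sigma\qquad(i>j),$$

where $g_{ij}=\delta_i-\delta_j-\rho\ge\Lambda/(2\tau)$.

For $i\ne j$ and fixed $b$ and $\sigma$, each pair of times occurring here has density at most $16/\tau^2$, supported in $J\times J$. For $a\ne a'$, the pair $(t_{ia},t_{ia'})$ has density at most $16n/\tau^2$ there. For $a=a'$, we have $|G_{ii}|=E_i\le h$. By (28) and (29), the expectation of $\sum_iS_{ii}+\Lambda\sum_{i\ne j}S_{ij}$ is at most $C_3h$ for some constant $C_3$. We can therefore fix $b$ and the $t_i$ so that

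$$S_{ii}\le C_3h,\qquad S_{ij}\le C_3h/\Lambda\quad(i\ne j). \tag{30}$$

*Step 4: a matrix of rank $n+1$.* Fix $\epsilon\in(0,1)$ with $4^n\epsilon C_3\le1/12$. Apply Proposition 4.1 to the vectors $x_i(t_{ia})$, $0\le a\le n$, obtaining vectors $X_{ia}$. Apply it separately to the vectors $p_i(t_{ia})$, obtaining $P_{ia}$. Let $X_i$ and $P_i$ be the last vectors in these two lists.

The vector $X_i$ differs from $x_i(t_{in})$ by a combination of the earlier samples with coefficients at most $2^n\epsilon$ in absolute value, and similarly for $P_i$. By (24) and (30),

$$|X_i\cdot P_i|\ge h/6-4^n\epsilon S_{ii}\ge h/12,\qquad |X_i\cdot P_j|\le4^nC_3h/\Lambda\quad(i<j). \tag{31}$$

Now let $i>j$. Let $\mu$ be the maximum of $|X_{ia}\cdot P_{ja'}|$ over all $a,a'$, and let $\mu'$ be the maximum over $a,a'\ge1$, taken as $0$ if there are no such pairs. Proposition 4.1 expresses $X_{i0}$ and $P_{j0}$ through the later vectors with bounded coefficients. Hence $\mu\le C\mu'$. On the other hand, integration of (26) over a step of length $b$ gives

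$$\big|X_{ia}\cdot P_{ja'}-e^{-g_{ij}b}\,X_{i,a-1}\cdot P_{j,a'-1}\big|\le4^nS_{ij}\qquad(a,a'\ge1).$$

Since $g_{ij}b\ge\Lambda/(8n)$, we get $\mu\le C(e^{-\Lambda/(8n)}\mu+h/\Lambda)$. For large $\Lambda$, this implies

$$|X_i\cdot P_j|\le\mu\le Ch/\Lambda\qquad(i>j). \tag{32}$$

By (31) and (32), the matrix $(X_i\cdot P_j)$ of order $n+1$ is strictly diagonally dominant when $\Lambda$ is large, and is therefore nonsingular. But its rank is at most $n$, because the $X_i$ lie in $R^n$. This contradiction proves the theorem.

We may and do assume that $C_2\log2\ge1/\kappa$.

**Corollary 4.1.** Let $\rho=0$ and $\alpha>2$. For almost every $\delta\in\Delta$, there is a $C$, depending on $\delta$ and $\alpha$, such that every $R$-solution on $[0,+\infty)$ satisfies

$$|z(t)|\le Cr_\alpha(t). \tag{33}$$

**Proof.** For each $k$, consider the values $\tau=2^jC_2\log(k+2)$, $j\ge0$. Let $\tau_k(\delta)$ be the least of them for which $\delta$ lies outside the intervals of Theorem 4.1, or $+\infty$ if there is none. Then $\tau_k$ is measurable, and

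$$\operatorname{meas}\{\delta\in\Delta\mid\tau_k(\delta)>\tau\}\le C/\tau\qquad\text{for all }\tau\ge C_2\log(k+2).$$

Consequently, almost every $\delta$ has all $\tau_k(\delta)$ finite and $\tau_k(\delta)\le k^2$ for large $k$. Moreover, $\int_\Delta\min\{\tau_k,k^2\}\,d\delta\le C\log(k+2)$. For $2<\beta<\alpha$, it follows that

$$\sum_k\frac{\tau_k(\delta)}{(k+2)\log^\beta(k+2)}<+\infty\qquad\text{for almost every }\delta.$$

For such $\delta$, the sums $t_{k+1}=\tau_0+\dots+\tau_k$ are at most $C(k+2)\log^\beta(k+2)$. If $t_k\le t<t_{k+1}$, then $k+2\ge ct/\log^\beta(t+2)$ for some $c>0$. Corollary 3.2 now gives (33), since $\beta<\alpha$.

## 5. Global Results

We first show that, when $\rho=0$, a bound at the endpoints gives a bound everywhere. Fix a regular $s$ and a nonexceptional $\delta$, let $\theta=\Pi_0(s,\delta)$, and put

$$H^\gamma(x,p)=H_\theta(\bar x+x,\bar p+p)-H_\theta(\bar x,\bar p)+\tfrac\gamma2\big(|p|^2-|x|^2\big).$$

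**Proposition 5.1.** For each $R$, there are $R'$ and $\gamma_0>0$ with the following property. If $0\le\gamma\le\gamma_0$, every solution of the Hamiltonian system for $H^\gamma$ on a compact interval, with $|z|\le R$ at both ends, has $|z|\le R'$ throughout.

**Proof.** Such a solution satisfies $\eta\in\partial L_0(y)$ with $y=(x,\dot x+\delta x-\gamma p)$ and $\eta=(\dot p-\delta p-\gamma x,p)$. Since $y\cdot\eta\le d(x\cdot p)/dt$, we have

$$\int[L_0(y)+M_0(\eta)]\,dt\le R^2. \tag{34}$$

Concavity gives $H(x,p)\le C(1+|x|)$ for $|p-\bar p|\le1$. Hence $L_0(x,v)\ge|v|-C(1+|x|)$ by (1). Dually, $M_0(a,p)\ge|a|-C(1+|p|)$.

If the proposition fails, there are solutions $z_j$ with $\gamma_j\to0$ and $N_j=\max|z_j|\to+\infty$. Shift time so that the maximum occurs at $0$, and extend $z_j$ continuously by constants outside its interval. By (34) and the preceding inequalities,

$$|z_j(t)-z_j(t')|/N_j\le C|t-t'|+C/N_j.$$

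A subsequence of $z_j/N_j$ thus converges locally uniformly to a bounded Lipschitz function $(x,p)$ of norm $1$ at $t=0$. We may suppose that the intervals converge as well. The limit function vanishes outside the interior of the limit interval.

On any compact interval within that interior, (34) and convexity show that the value of $L_0$ at the mean of $y_j/N_j$ tends to $0$. By lower semicontinuity and Proposition 2.3, $B$ annihilates the mean of $(x,\dot x+\delta x)$. Hence $B(x,\dot x+\delta x)=0$ almost everywhere on the line, and $q(D+\delta)x=0$ as in (20). This equation has no characteristic root on the imaginary axis, so the bounded function $x$ is zero. Likewise $p=0$, which is a contradiction.

**Corollary 5.1.** If $|\sigma|\le R$, system (12) with $\rho=0$ has an $R'$-solution on $[0,+\infty)$ with $x(0)-p(0)=\sigma$.

**Proof.** For $\gamma>0$, the function $H^\gamma$ is finite and strictly concave–convex, it has a saddle point at $0$, and its Lagrangian and dual Lagrangian are finite. Under these hypotheses, Theorem 4.2 of Ref. 1 provides a differentiable convex function $f$ on $R^n$, minimal at $0$, such that each point $(a,-\nabla f(a))$ starts a solution tending to $0$.

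Solve $a+\nabla f(a)=\sigma$. As $a\cdot\nabla f(a)\ge0$, the initial point has norm at most $|\sigma|$. For small $\gamma$, Proposition 5.1 bounds the whole solution by $R'$. Let $\gamma\to0$ and use compactness.

**Proof of Theorem 1.1.** By compactness, the maximum of $|z(t)|$ over all $R$-solutions on $[0,+\infty)$ is upper semicontinuous in $(s,\delta)$. The pairs $(s,\delta)$ for which (33) holds, with suitable constants, for all $R$ and all $\alpha>2$ therefore form a Borel set; it is enough to consider rational $t,R,\alpha$ and integer $C$.

By Corollary 4.1, Fubini's theorem and Proposition 2.2, almost every $\theta$ has the following property: whenever $\theta=\Pi_0(s,\delta)$, the point $s$ is regular, $\delta$ is nonexceptional, and (33) holds for all $R$ and $\alpha>2$. The substitution $(x(-t),-p(-t))$ converts (3) into the system for $H(x,-p)$ with parameter $(-\delta,-u,w)$. After discarding another null set, we thus have the same conclusions in reversed time.

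Fix such a $\theta$ with a saddle point, and translate that point to $0$. Every bounded solution on $[0,+\infty)$ tends to $0$, so there is no other saddle point. Proposition 5.1 bounds such a solution in terms of its initial value, and (33) gives the estimate in (b).

By (11), the integrand in (5) is $L_0(x,\dot x+\delta x)$. Let $z$ be a bounded solution starting at $(a,b)$, and let $x'$ be a bounded arc starting at $a'$. With $y'=(x',\dot x'+\delta x')$, we have

$$L_0(y')-L_0(y)\ge\eta\cdot(y'-y)=\frac d{dt}\,[p\cdot(x'-x)].$$

Integration shows that $x$ attains $f_+(a)$ and that $-b\in\partial f_+(a)$. This completes (b).

Any two points of the set $\{(a,b)\mid-b\in\partial f_+(a)\}$ satisfy $(a-a')\cdot(b-b')\le0$, and hence

$$|a-a'|^2+|b-b'|^2\le|(a-b)-(a'-b')|^2.$$

Thus $(a,b)\to a-b$ is bi-Lipschitz on that set. By Corollary 5.1, its subset $K_+$ is already mapped onto $R^n$, so the two sets coincide. The same reasoning applies to $K_-$.

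Now let $z$ be as in (a). It is uniformly bounded by Proposition 5.1. By Corollary 5.1, there is a uniformly bounded solution $z_+$ on $[0,+\infty)$ with the same value of $x-p$ at time $0$. The product $(x-x_+)\cdot(p-p_+)$ is nonnegative at $0$, and its derivative is $(y-y_+)\cdot(\eta-\eta_+)\ge0$. Hence $x\cdot p\ge-C|z_+|$. Fix $2<\beta<\alpha$. Using (33) and the symmetric argument at time $T$, we obtain

$$-Cr_\beta(t)\le x(t)\cdot p(t)\le Cr_\beta(T-t).$$

Given $t$, put $d=\frac12\min\{t,T-t\}$. We may assume that $d\ge1$. By (18), the integral of $\ell$ over $[d,T-d]$ is at most $Cr_\beta(d)$. Apply (16) with $2^{-k}$ comparable to $r_\beta(d)$, and then Proposition 3.1 on $[d,T-d]$. The result is

$$|z(t)|\le C\big(e^{-\kappa d}+r_\beta(d)^{1/3}\big)^{1/(n+1)}\le Cr_\alpha(2d),$$

which proves (a). Finally, (a) implies that a solution bounded on the whole line is zero. Hence $K_+\cap K_-=\{0\}$.

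**Proof of Theorem 1.3.** The points $s$ with $|(\bar x,\bar p)|\le R$ form a compact set $S$. Let $Z(\rho,c)$ consist of the pairs $(s,\delta)\in S\times[-R,R]$ for which (12) has a $2R$-solution on the whole line with $|z(0)|\ge e^{-c/\rho}$. This set is closed by compactness. If (10) fails, a limit of translates of the solution shows that $\theta\in\Pi_\rho(Z(\rho,c))$.

The maps $\Pi_\rho$, $\rho\le1$, are uniformly Lipschitz on $S\times[-R,R]$. In view of Proposition 2.2, it suffices to prove that the measure of the part of $Z(\rho,c)$ with regular $s$ tends to $0$ along any sequence with $c\to0$ and $0<\rho\le c^2$. By dominated convergence, we may fix a regular $s$. Since there are finitely many exceptional values, we may also restrict $\delta$ to an interval $\Delta$ as in Section 2.

Use the results of Sections 3 and 4 with $\max\{1,2R\}$ in place of $R$. Take $\tau=1/\rho$ and $k=\lceil\sqrt c/\rho\rceil$. For small $c$, Theorem 4.1 applies at every level $j<k$. The values of $\delta$ that are $(j,\tau)$-slow for some such $j$ lie in a set of measure at most $nC_2k\rho$, which tends to $0$. For any other $\delta$, Corollary 3.2, applied to a translate of a solution on the whole line, gives

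$$|z(0)|\le C_1\,2^{-\sqrt c/((4n+4)\rho)}<e^{-c/\rho}$$

once $c$ is small. Thus $(s,\delta)\notin Z(\rho,c)$, and the theorem follows.

## 6. Failure of the Exponential Rate

We construct a Lagrangian that, at each of a sequence of small scales, nearly forces a fast rotation with a prescribed growth rate. For every $\delta$, infinitely many of these rotations are only weakly damped.

**Proof of Theorem 1.2.** Identify $R^6$ with $\mathbb C^3$. For $j\ge j_0$, where $j_0$ is large, put

$$\Omega_j=2^{5^j},\qquad m_j=\Omega_j^{-4},\qquad g_j=1/(j\log(j+1)).$$

Since $\sum g_j=+\infty$, there are real numbers $\sigma_j$ with $|\sigma_j|\le j$ such that every real $\delta$ satisfies

$$g_j\le\delta-\sigma_j\le2g_j\qquad\text{for infinitely many }j. \tag{35}$$

Indeed, the intervals $[\sigma_j+g_j,\sigma_j+2g_j]$ can be laid end to end across $[-1,1]$, then across $[-2,2]$, and so on. Put $\lambda_j=\sigma_j+\mathrm i\,\Omega_j$, and define linear forms on $\mathbb C^2$ by

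$$\beta_j(\xi,\nu)=\Omega_j^{-3/2}(\nu-\lambda_j\xi).$$

Their norms lie between $\Omega_j^{-1/2}$ and $3\Omega_j^{-1/2}$.

Let $\phi_j$ be the $C^1$ function on $R$ with $\phi_j(0)=\phi_j'(0)=0$ whose second derivative is $2j^2$ within distance $m_j/(2j^2)$ of $m_j\mathbb Z$, and $0$ elsewhere. Then $|\phi_j'(t)-2t|\le m_j$. Put $\Phi_j(\zeta)=\phi_j(\operatorname{Re}\zeta)+\phi_j(\operatorname{Im}\zeta)$ and $A=\sum_j\Phi_j\circ\beta_j$. Since $\sum j^2/\Omega_j<+\infty$, the function $A$ is finite, nonnegative and convex, with Lipschitz gradient. Define

$$L(x,v)=\begin{cases}|x_1|^2+A(x_3,v_3)&\text{if }v_1=x_2\text{ and }v_2=x_3,\\+\infty&\text{otherwise.}\end{cases} \tag{36}$$

As $A(x_3,\cdot)$ grows quadratically, the corresponding Hamiltonian is finite.

*The set of parameters.* By (11), the rest points are determined by $\bar v=\delta\bar x+u$, the constraints in (36), and

$$\bar p_3=\nabla_\nu A,\qquad -w-\delta\bar p=(2\bar x_1,\;-\bar p_1,\;\nabla_\xi A-\bar p_2),$$

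with the gradients taken at $(\bar x_3,\bar v_3)$. After the other variables are eliminated, these equations say that $\bar x_1$ minimizes the sum of $|x_1|^2$ and a convex function whose gradient is locally Lipschitz in $(x_1,\theta)$. Thus each $\theta$ has exactly one rest point, and

$$\theta\to(\delta,\bar x,\bar v_3,\bar p_1,\bar p_2) \tag{37}$$

is a locally Lipschitz mapping of $R^{13}$ into itself. It is onto, because the same equations can be solved for $u$ and $w$.

Call $(\bar x_3,\bar v_3)$ *flat* if, for every $j$, the real and imaginary parts of $\zeta_j=\beta_j(\bar x_3,\bar v_3)$ are at distance at least $m_j/j^2$ from $m_j\mathbb Z$. The $j$th condition removes a proportion $O(j^{-2})$ of the unit ball. For large $j_0$, the flat points therefore have positive measure. Since (37) is onto and preserves null sets, the parameters $\theta$ leading to flat points have positive measure. Fix one that also satisfies the conclusions of Theorem 1.1, and translate the rest point to $0$.

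On the constraint subspace, we have

$$L_0(x,v)=|x_1|^2+\sum_l\Gamma_l(\beta_l(x_3,v_3)),$$

where $\Gamma_l(\zeta)=\Phi_l(\zeta_l+\zeta)-\Phi_l(\zeta_l)-\nabla\Phi_l(\zeta_l)\cdot\zeta\ge0$. The construction gives

$$\big|\Gamma_l(\zeta)-|\zeta|^2\big|\le3m_l|\zeta|,\qquad \Gamma_l(\zeta)=0\ \text{ if }\ |\zeta|\le m_l/(2l^2). \tag{38}$$

*A cheap arc.* Take a large $j$ satisfying (35). Write $\Omega,m,\lambda$ for $\Omega_j,m_j,\lambda_j$, and put $g=\delta-\sigma_j$. The arc

$$x(t)=m\,e^{(\lambda-\delta)t}(1,\lambda,\lambda^2),\qquad v=\dot x+\delta x=\lambda x,$$

obeys the constraints, and $\beta_j$ vanishes along it. For $l<j$, we have $|\beta_l|\le12/\Omega=12\,\Omega_{j-1}^{-5}\le m_l/(2l^2)$, so these terms cost nothing. For the remaining terms,

$$\sum_{l>j}|\beta_l|\le16\,m\Omega^2e^{-gt}\sum_{l>j}\Omega_l^{-1/2}\le me^{-gt}.$$

By (38), $L_0\le5m^2e^{-gt}$ along the arc. Its initial point $a_j$ therefore satisfies

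$$f_+(a_j)\le5m^2/g. \tag{39}$$

*The optimal arc.* Every state can be steered to $0$ in unit time at finite cost, so $f_+$ is finite. Since $a_j\to0$, the sets $\partial f_+(a_j)$ are nonempty and uniformly bounded. By Theorem 1.1, there are bounded solutions $z$ with $x(0)=a_j$ and uniformly bounded initial points, and each attains $f_+(a_j)$. Along such a solution,

$$\dot x_3=(\lambda-\delta)x_3+\Omega^{3/2}\beta_j(x_3,v_3).$$

By (38), $|\beta_j|\le\Gamma_j(\beta_j)^{1/2}+3m$. The Cauchy–Schwarz inequality and (39) then give

$$\big|x_3(t)-e^{(\lambda-\delta)t}x_3(0)\big|\le5m\Omega^{3/2}/g.$$

Since $|x_3(0)|\ge m\Omega^2$, at the time $T_j=(\log\Omega)/(4g)$ we have, for large $j$,

$$|x_3(T_j)|\ge m\Omega^{7/4}-5m\Omega^{3/2}/g\ge m=e^{-16gT_j}.$$

Finally, $T_j\to+\infty$ and $\log(T_j+2)\le2j$ for large $j$. By (35),

$$g\log(T_j+2)\le4/\log(j+1)\to0.$$

No choice of $c,C>0$ can make (8) hold for all these solutions. This proves Theorem 1.2.
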